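# Exact Convergence Rates of Inertial Splitting Schemes for Nonconvex Composite Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Kurdyka–Łojasiewicz (KL) inequality gives upper bounds on the error of multi-step inertial forward–backward splitting for semialgebraic problems. Under the same hypotheses, we determine the exact order of every sublinearly convergent run. Each critical point carries a finite set of rational numbers $p>2$. A run converging to that point either converges linearly, or its distance to the limit lies between two positive multiples of $k^{-1/(p-2)}$ for one of these $p$. This rate is never slower than the KL rate, and on some problems it is much faster for every run with that limit. If the parameters converge and the smooth term is $C^2$, the errors in the iterates and in the objective have exact leading terms. Their constants range over a finite set and show how inertia affects the speed of the method.

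## 1. Introduction

Consider the composite problem
$$\min_{x\in\mathbb R^n}\ \Phi(x)=f(x)+g(x),\tag{1}$$
where $\nabla f$ is Lipschitz, $g$ is lower semicontinuous (l.s.c.) and may take the value $+\infty$, and $\Phi$ is semialgebraic. Neither term needs to be convex. Sparse regression with an $\ell_0$, $\ell_1$ or SCAD penalty is a standard example.

Inertial methods for (1) extrapolate from past iterates before each forward–backward step. Liang, Fadili and Peyré [1] introduced a general family of such methods, called MiFB, and proved that its bounded runs converge to a critical point $x^*$. Johnstone and Moulin [2, Thms. 2 and 4] bounded the rate in terms of a KL exponent $\theta$. Convergence is linear if $\theta\ge1/2$, and otherwise
$$\Phi(x_k)-\Phi(x^*)=O\big(k^{-\frac1{1-2\theta}}\big),\qquad \|x_k-x^*\|=O\big(k^{-\frac{\theta}{1-2\theta}}\big).\tag{2}$$

The same exponents appear for noninertial methods [3, 4] and in other analyses of inertial ones [5, 6]. Sharper results are available for smooth functions with $\theta=1/2$ [7], and for gradient descent with long adaptive steps under fourth-order growth [8]. Recent lower bounds [9] show that the first exponent in (2) is optimal over a class of smooth KL functions. The hard function there changes with the target accuracy, so these bounds do not determine the rate on a fixed problem. Exact rates on fixed problems are known in special cases, such as certain alternating projections [10].

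More is known in continuous time. Kurdyka, Mostowski and Parusiński [11] proved that, along a gradient trajectory of an analytic function, $(\Phi(x)-\Phi(x^*))/\|x-x^*\|^p$ has a nonzero limit for one of finitely many *characteristic exponents* $p$. Choi and Hung [12] obtained exact decay rates for analytic evolution equations of gradient type. We borrow the characteristic exponents and this ratio from [11]. The differential computations in those papers do not apply to MiFB, whose steps do not vanish and whose objective can be nonsmooth and can increase along the iterates.

**Contributions:**

- Under the hypotheses of [2], including time-varying parameters, every run either converges linearly or satisfies $\|x_k-x^*\|\asymp k^{-1/(p-2)}$ (Theorem 4). The objective error has order $k^{-p/(p-2)}$, apart from a sparse set of indices at which only the upper bound is asserted. The exponent $p$ lies in a finite subset of $(2,1/\theta]$, and (2) corresponds to the endpoint $p=1/\theta$.
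- For convergent parameters and $f\in C^2$, we find the leading terms of both errors, with no exceptional indices (Theorem 6). For smooth problems and for convex problems, the inertial parameters enter only through one effective stepsize (Corollary 7).
- The endpoint $p=1/\theta$, for the best exponent $\theta<1/2$, is attained at every isolated global minimizer (Theorem 8). At other points all characteristic exponents can be far smaller (Section 7).

To our knowledge, Theorems 4 and 6 are new in this generality.

**Notation:** Let $d_k\triangleq x_k-x_{k-1}$ and $\Delta_k\triangleq\|d_k\|$, both zero for $k\le0$. The letters $c,C$ denote positive constants that may change from line to line. We write $u\asymp w$ if eventually $cw\le u\le Cw$, and $u\sim w$ if $u/w\to1$. Linear convergence means an error $O(r^k)$ with $r<1$, and includes finite termination. For $M\succ0$, let $\|x\|_M^2\triangleq\langle Mx,x\rangle$.

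## 2. Mathematical Background

A vector $v$ is a Fréchet subgradient, written $v\in\hat\partial\Phi(x)$, if $\Phi(x)$ is finite and
$$\Phi(y)\ge\Phi(x)+\langle v,y-x\rangle+o(\|y-x\|).$$
The limiting subdifferential $\partial\Phi(x)$ consists of the limits of $v_j\in\hat\partial\Phi(x_j)$ with $(x_j,\Phi(x_j))\to(x,\Phi(x))$. A point $x$ is critical if $0\in\partial\Phi(x)$.

**Assumption 1.** $\Phi$ is semialgebraic and bounded below, $g$ is proper and l.s.c., and $\nabla f$ is $L$-Lipschitz.

We use the following standard facts [13, 14].

- Sets defined by first-order formulas from semialgebraic data are semialgebraic.
- Semialgebraic families of nonempty sets have semialgebraic selections.
- Each point in the closure of a semialgebraic set is the limit of a semialgebraic curve in that set. Taking the closure does not increase dimension.
- Finitely many semialgebraic sets and maps admit a compatible cylindrical $C^2$ cell decomposition.
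- A semialgebraic function of $t>0$ has a Puiseux expansion at $0$, which can be differentiated termwise.
- A semialgebraic $C^1$ function on a semialgebraic $C^1$ manifold has finitely many critical values.

Fix a critical point $x^*$. *In definitions and proofs we translate so that $x^*=0$ and $\Phi(x^*)=0$.*

**Definition.** A number $\theta\in(0,1]$ is a *KL exponent* at $x^*$ if $\|v\|\ge c\,\Phi(x)^{1-\theta}$ for all $v\in\partial\Phi(x)$, whenever $\|x\|$ and $\Phi(x)>0$ are sufficiently small.

Such an exponent exists [15], and every smaller positive number is one as well.

Consider the semialgebraic set
$$\Gamma\triangleq\{(x,e,v):\ e=\Phi(x),\ v\in\hat\partial\Phi(x)\}.$$
Applying the subgradient inequality on both sides of $t$ shows that every $C^1$ curve in $\Gamma$ satisfies
$$e'(t)=\langle v(t),x'(t)\rangle.\tag{3}$$

**Definition.** An *arc* is a semialgebraic curve $(x(t),e(t),v(t))\in\Gamma$, defined for small $t>0$, with $\|x(t)\|=t$ and $0<e(t)\to0$. Its *order* is the rational number $p>0$ with $e(t)\asymp t^p$. The arc is *characteristic* if $t\|v(t)\|=O(e(t))$. Let $\mathcal P_0$ be the set of orders of characteristic arcs, and let
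$$\mathcal P\triangleq\mathcal P_0\cap(2,\infty).$$

These sets depend only on $\Phi$ and $x^*$. The next lemma and its proof adapt [11, Sec. 4] to nonsmooth functions. Part (ii) is a version of the Bochnak–Łojasiewicz inequality.

**Lemma 1.**

(i) *The set $\mathcal P_0$ is finite, and $p\le1/\theta$ for every $p\in\mathcal P_0$ and every KL exponent $\theta$.*

(ii) *There is $c>0$ such that $\|x\|\|v\|\ge ce$ for all $(x,e,v)\in\Gamma$ with $\|x\|$ and $e>0$ sufficiently small.*

(iii) *For every $\Lambda>0$ there is $c>0$ with the following property. If $(x,e,v)\in\Gamma$, $\|x\|$ and $e>0$ are sufficiently small, and $\|x\|\|v\|\le\Lambda e$, then $c\le e/\|x\|^p\le1/c$ for some $p\in\mathcal P_0$.*

*Proof.* We use curve selection in the following form. Let $\chi$ be a semialgebraic map on a semialgebraic set $W\subset\Gamma\cap\{e>0\}$. If $\chi\to\chi_0$ along a sequence in $W$ with $(x,e)\to0$, then $\chi\to\chi_0$ along an arc in $W$. To see this, select a curve in the image of $W$ under $(x,e,\chi)$, select $v$ along it, and reparametrize by $\|x\|$. This norm is positive because $e>0$.

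On an arc of order $p$, the Puiseux expansions give $te'\sim pe$ and $tx'=x+o(t)$. By (3),
$$pe\,(1+o(1))=\langle v,x\rangle+o(t\|v\|).$$
Hence $\langle v,x\rangle/e\to p$ on every characteristic arc.

Let $Y\subset\mathbb R^2$ be the set of finite cluster values of $(\|x\|\|v\|/e,\ \langle v,x\rangle/e)$ as $(x,e)\to0$ in $\Gamma\cap\{e>0\}$. It is semialgebraic, and by the two preceding paragraphs its second projection is $\mathcal P_0$. A semialgebraic set of rational numbers is finite. On a characteristic arc the KL inequality gives $t^{p(1-\theta)}=O(t^{p-1})$, so $p\theta\le1$. This proves (i).

If (ii) failed, then $(0,0)\in Y$, whereas $0\notin\mathcal P_0$.

If (iii) failed, there would be a characteristic arc along which
$$\sum_{p\in\mathcal P_0}\min\{e/\|x\|^p,\ \|x\|^p/e\}\to0.$$
This is impossible, because the term indexed by the order of that arc has a positive limit. ∎

## 3. The Family of Inertial Algorithms

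Let $s\ge1$ and $I=\{0,\dots,s-1\}$, and let $\operatorname{prox}_{\gamma g}(u)$ be the set of minimizers of $\gamma g+\frac12\|\cdot-u\|^2$. Under Assumption 1 this set is nonempty for $0<\gamma<1/L$.

> **Algorithm 1 (MiFB [1]).** Fix $0<\underline\gamma\le\overline\gamma<1/L$ and set $x_{-s}=\dots=x_0$. For $k=0,1,\dots$, choose $\gamma_k\in[\underline\gamma,\overline\gamma]$ and $a_{k,i},b_{k,i}\in(-1,1]$, and compute
> $$y_{a,k}=x_k+\sum_{i\in I}a_{k,i}d_{k-i},\qquad y_{b,k}=x_k+\sum_{i\in I}b_{k,i}d_{k-i},$$
> $$x_{k+1}\in\operatorname{prox}_{\gamma_kg}\big(y_{a,k}-\gamma_k\nabla f(y_{b,k})\big).$$

Taking $s=1$ and $b_{k,0}=0$ gives the iPiano recursion, which is the heavy-ball method when $g=0$ (see [5]). Taking $s=1$ and $a_{k,0}=b_{k,0}$ gives extrapolation of Nesterov type. With no inertia, the method is forward–backward splitting.

For $\mu,\nu>0$ define
$$\beta_k\triangleq\frac{1-\gamma_kL-\mu-\nu\gamma_k}{2\gamma_k},\qquad \alpha_{k,i}\triangleq\frac{sa_{k,i}^2}{2\gamma_k\mu}+\frac{sb_{k,i}^2L^2}{2\nu},$$
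and let $\underline\beta\triangleq\liminf_k\beta_k$ and $\overline\alpha_i\triangleq\limsup_k\alpha_{k,i}$. Our hypothesis on the run is that of [1, 2].

**Assumption 2.** The sequence $\{x_k\}$ is bounded, and $\delta\triangleq\underline\beta-\sum_{i\in I}\overline\alpha_i>0$ for some $\mu,\nu>0$.

## 4. Exact Convergence Rate Analysis

Assumptions 1 and 2 hold throughout this section and the next. We start from the known convergence theorem.

**Theorem 2** ([1, Thm. 2.2 and Lemma A.6]; see [2, Thm. 1(iii)]). *There is a critical point $x^*$ such that $x_k\to x^*$ and $\Phi(x_k)\to\Phi(x^*)$.*

From now on $\mathcal P$ refers to this point. We modify the Lyapunov function of [1] so that a single quantity controls its decrease, the current subgradient and the next step. Put $\eta\triangleq\delta/(2s+4)$, $\overline\alpha_s\triangleq0$ and $\omega_i\triangleq\sum_{j=i}^s(\overline\alpha_j+2\eta)$. Define
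$$E_k\triangleq\Phi(x_k)-\Phi(x^*)+\sum_{i=0}^s\omega_i\Delta_{k-i}^2,\qquad S_k\triangleq\Big(\sum_{i=-1}^s\Delta_{k-i}^2\Big)^{1/2},$$
$$v_{k+1}\triangleq\frac{y_{a,k}-x_{k+1}}{\gamma_k}+\nabla f(x_{k+1})-\nabla f(y_{b,k}).\tag{4}$$

**Lemma 3.** *We have $v_k\in\hat\partial\Phi(x_k)$ for $k\ge1$. For all large $k$,*
$$E_k-E_{k+1}\ge\eta S_k^2,\qquad \|v_k\|\le CS_k,\qquad 0\le E_k-\big(\Phi(x_k)-\Phi(x^*)\big)\le\omega_0S_k^2.\tag{5}$$

*Proof.* The inclusion is the optimality condition of the proximal step. The last two estimates follow from the definitions.

For the first, compare $x_{k+1}$ with $x_k$ in the proximal subproblem and add the quadratic upper bound for $f$:
$$\Phi(x_{k+1})\le\Phi(x_k)-\frac{1-\gamma_kL}{2\gamma_k}\Delta_{k+1}^2+\Delta_{k+1}\Big(\frac{\|y_{a,k}-x_k\|}{\gamma_k}+L\|y_{b,k}-x_k\|\Big).$$
Young's inequality with weights $\mu,\nu$ and the Cauchy–Schwarz inequality give
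$$\Phi(x_{k+1})\le\Phi(x_k)-\beta_k\Delta_{k+1}^2+\sum_{i\in I}\alpha_{k,i}\Delta_{k-i}^2.$$
With $\omega_{s+1}=\alpha_{k,s}=0$, it follows that
$$E_k-E_{k+1}\ge(\beta_k-\omega_0)\Delta_{k+1}^2+\sum_{i=0}^s(\omega_i-\omega_{i+1}-\alpha_{k,i})\Delta_{k-i}^2.$$
Since $\omega_0=\underline\beta-2\eta$ and $\omega_i-\omega_{i+1}=\overline\alpha_i+2\eta$, every coefficient is eventually at least $\eta$. ∎

We can now state the first main result.

**Theorem 4.** *Exactly one of the following holds.*

(a) *$x_k\to x^*$ and $\Phi(x_k)\to\Phi(x^*)$ linearly.*

(b) *There is $p\in\mathcal P$ such that*
$$\|x_k-x^*\|\asymp k^{-\frac1{p-2}},\qquad E_k\asymp k^{-\frac p{p-2}},\qquad |\Phi(x_k)-\Phi(x^*)|=O\big(k^{-\frac p{p-2}}\big).$$
*Moreover, there are $c,T>0$ such that $\Phi(x_k)-\Phi(x^*)\ge ck^{-p/(p-2)}$ for all but at most $T$ indices in each range $N\le k\le2N$.*

*In particular, convergence is linear whenever $\mathcal P=\emptyset$.*

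*Proof.* Write $\rho_k\triangleq\|x_k\|$, so that $|\rho_{k+1}-\rho_k|\le S_k$. All indices below are large enough that (5) holds and $\rho_k,E_k$ are small.

The sequence $E_k$ decreases to $0$. If it reaches $0$, the iterates stop moving and (a) holds. Assume therefore that $E_k>0$. By (5) we have $\eta S_k^2\le E_k$, hence $|\Phi(x_k)|\le CE_k$. Also by (5),
$$\Phi(x_k)\ge E_k/2\qquad\text{or}\qquad E_k\le2\omega_0S_k^2.\tag{6}$$

Fix a KL exponent $\theta\le1/2$ and put $\bar q\triangleq2/\theta$. Call the index $k$ *steep* if $\eta\rho_kS_k>\bar qE_k$, and *flat* otherwise.

**Step 1: steep indices.** Let $k$ be steep and put $u=S_k/\rho_k$. Then
$$0\le E_{k+1}\le E_k-\eta S_k^2\le(1-\bar qu)E_k.$$
Thus $u\le1/\bar q$ and $\rho_{k+1}\ge(1-u)\rho_k>0$. For $1\le q\le\bar q$, Bernoulli's inequality gives $1-\bar qu\le(1-u)^q$. Therefore
$$\frac{E_{k+1}}{\rho_{k+1}^q}\le\frac{E_k}{\rho_k^q}\qquad(k\text{ steep},\ 1\le q\le\bar q).\tag{7}$$

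We claim that infinitely many indices are flat. Both cases of (6) give $S_k\ge cE_k^{1-\theta}$, the first by the KL inequality and the second because $\theta\le1/2$. By concavity,
$$E_k^\theta-E_{k+1}^\theta\ge\theta E_k^{\theta-1}\eta S_k^2\ge cS_k.$$
Summing gives $\rho_k\le\sum_{j\ge k}S_j\le CE_k^\theta$. If all large indices were steep, (7) would give $E_k\le C\rho_k^{\bar q}\le CE_k^2$. This contradicts $0<E_k\to0$.

**Step 2: flat indices.** There is a constant $\lambda>0$ such that every flat index has one of the following *types*:
$$\text{type }2:\quad E_k\ge\lambda\rho_k^2;\qquad\qquad\text{type }p\in\mathcal P:\quad \lambda\rho_k^p\le E_k\le\rho_k^p/\lambda.$$
Indeed, in the second case of (6), flatness gives $\rho_k\le\bar qE_k/(\eta S_k)\le C\sqrt{E_k}$, which is type 2. In the first case, $\Phi(x_k)\in[E_k/2,E_k]$ and $\rho_k\|v_k\|\le C\rho_kS_k\le\Lambda\Phi(x_k)$ for a fixed $\Lambda$. Lemma 1(iii) then applies, and exponents $p\le2$ give type 2.

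At a flat index of type $p>2$ we have
$$\frac{S_k}{\rho_k}\le\frac{\bar qE_k}{\eta\rho_k^2}\le C\rho_k^{p-2}.\tag{8}$$
Consequently $\rho_{k+1}\ge\rho_k/2>0$, and
$$E_{k+1}\le E_k\le C\rho_{k+1}^p.\tag{9}$$

**Step 3: only one type survives.** For each $q\in\{2\}\cup\mathcal P$ we have
$$E_k<\lambda\rho_k^q\quad\Longrightarrow\quad E_{k+1}<\lambda\rho_{k+1}^q.\tag{10}$$
For steep $k$ this follows from (7), since $q\le1/\theta$. For flat $k$, the premise forces the type $p$ to exceed $q$. The conclusion then follows from (9), because $\rho_{k+1}$ is small and positive.

There are finitely many types. Let $p$ be the smallest one that occurs infinitely often. Then
$$E_k\ge\lambda\rho_k^p\qquad\text{for all large }k,\tag{11}$$
since otherwise (10) would prevent type $p$ from recurring. As $\rho_k\to0$, (11) eventually excludes every larger type. Hence all large flat indices have type $p$.

If $p>2$, the ratio $E_k/\rho_k^p$ is bounded just after each flat index by (9), and it does not increase at steep indices by (7). Thus
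$$E_k\asymp\rho_k^p.\tag{12}$$

**Step 4: upper bounds.** In the first case of (6), Lemma 1(ii) and (11) give $S_k\ge cE_k/\rho_k\ge cE_k^{1-1/p}$. In the second case, $S_k\ge cE_k^{1/2}\ge cE_k^{1-1/p}$. Hence
$$E_k-E_{k+1}\ge cE_k^{2-2/p}.$$
If $p=2$, then $E_k\to0$ linearly, and (a) follows from (11) and $|\Phi(x_k)|\le CE_k$.

If $p>2$, put $r=1-2/p$. Convexity of $t\mapsto t^{-r}$ gives
$$E_{k+1}^{-r}-E_k^{-r}\ge rE_k^{-r-1}(E_k-E_{k+1})\ge c.$$
Therefore $E_k\le Ck^{-p/(p-2)}$.

**Step 5: lower bounds.** Let $p>2$ and $Q_k\triangleq E_k/\rho_k^{2p-2}$. By (12), $Q_k\asymp\rho_k^{2-p}$. Since $2p-2\le\bar q$, (7) gives $Q_{k+1}\le Q_k$ at steep indices. At flat indices, (8) gives
$$Q_{k+1}\le Q_k(1-S_k/\rho_k)^{2-2p}\le Q_k(1+C\rho_k^{p-2})\le Q_k+C.$$
Hence $Q_k\le Ck$, that is, $\rho_k\ge ck^{-1/(p-2)}$. Together with (12) and Step 4, this proves the three estimates in (b).

Finally, if $\Phi(x_k)<E_k/2$, then (5) and (6) give $E_{k+1}\le(1-\eta/(2\omega_0))E_k$. Since $E_{2N+1}\ge cE_N$, this happens only a bounded number of times in $[N,2N]$. ∎

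The rates in [2] are stated with a KL exponent of a Lyapunov function of $s+1$ arguments. Setting these arguments equal shows that it is also a KL exponent of $\Phi$. By Lemma 1(i), Theorem 4 therefore contains both the linear and the sublinear bounds of [2].

The proof uses the algorithm only through Theorem 2 and Lemma 3. It therefore also covers convergent descent sequences in the sense of [16], when their relative error condition holds with Fréchet subgradients.

## 5. Leading Terms and the Effect of Inertia

The inequalities (5) lose constant factors, so they cannot identify a leading term. We recover exact identities by rescaling around $x^*$ and passing to the limit.

Fix $p\in\mathcal P$. For $\varepsilon>0$ let
$$\Gamma_\varepsilon\triangleq\{(x/\varepsilon,\ e/\varepsilon^p,\ v/\varepsilon^{p-1}):(x,e,v)\in\Gamma\}.$$
Let $\Gamma_0$ be the set of limits of sequences $w_j\in\Gamma_{\varepsilon_j}$ with $\varepsilon_j\to0$. It is semialgebraic because $p$ is rational. Let $Z$ be the set of $z=(X,e)$ with $X\ne0$ and $e>0$ whose fiber $\{V:(z,V)\in\Gamma_0\}$ is nonempty. Write $\mathcal V(z)$ for the affine hull of this fiber.

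The next lemma is a projection formula in the spirit of [15]. Related results for limits of definable families are due to Schechtman [17]. We prove the version we need.

**Lemma 5.** *There is a finite partition of $Z$ into semialgebraic $C^1$ manifolds such that, for every piece $\Sigma$, every $z=(X,e)\in\Sigma$ and every $V\in\mathcal V(z)$,*
$$\langle V,X\rangle=pe,\qquad\text{and}\qquad \langle V,\xi\rangle=\zeta\quad\text{for all }(\xi,\zeta)\in T_z\Sigma.\tag{13}$$

*Proof.* Both conditions are affine in $V$, so it suffices to treat $V$ in the fiber.

We first show that (3) holds along every semialgebraic $C^1$ curve $w(\tau)$ in $\Gamma_0$. For fixed $\tau$, the function $\varepsilon\mapsto\operatorname{dist}(w(\tau),\Gamma_\varepsilon)$ is semialgebraic and has lower limit $0$ as $\varepsilon\to0$, so it tends to $0$. We can therefore select $w_\varepsilon(\tau)\in\Gamma_\varepsilon$, semialgebraic in $(\tau,\varepsilon)$, converging pointwise to $w(\tau)$.

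By cell decomposition, every parameter interval contains an open interval $J$ with the following property. On some rectangle $J\times(0,\varepsilon_0)$ the selection is $C^2$, and the second $\tau$-derivative of each coordinate has constant sign. Pointwise convergence of convex or concave functions to a differentiable limit implies convergence of their derivatives, so $w_\varepsilon'\to w'$ on $J$. Identity (3) is invariant under the rescaling. It therefore holds for $w_\varepsilon$, and in the limit for $w$ on $J$. By density and continuity it holds along the whole curve.

If $(X,e,V)\in\Gamma_0$, the curve $(\tau X,\tau^pe,\tau^{p-1}V)$, $\tau>0$, lies in $\Gamma_0$. Applying (3) at $\tau=1$ gives the first identity.

For the second, partition $Z$ into semialgebraic $C^1$ manifolds. In a piece $\Sigma$, let $\Sigma'$ be the set of points where the identity fails for some $V$ in the fiber. Suppose $\dim\Sigma'=\dim\Sigma$. Then a nonempty relatively open subset of $\Sigma$ carries a semialgebraic $C^1$ selection $V(z)$ that violates the identity. Every tangent vector is the velocity of a semialgebraic $C^1$ curve in $\Sigma$, and lifting that curve by $V(z)$ contradicts (3).

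Hence the closure of $\Sigma'$ in $\Sigma$ has smaller dimension. Remove it, partition it into manifolds, and repeat. The process ends because the dimension drops each time. ∎

Fix such a partition for each $p\in\mathcal P$. For $M\succ0$, let $\mathcal K(p,M)$ be the set of critical values of
$$F(X,e)\triangleq e/\|X\|_M^p$$
on the pieces. This is a finite subset of $(0,\infty)$, and it does not depend on the run.

**Theorem 6.** *Suppose in addition that $f$ is $C^2$ near $x^*$, and that $\gamma_k\to\gamma$, $a_{k,i}\to a_i$ and $b_{k,i}\to b_i$. Put $A=\sum_ia_i$, $B=\sum_ib_i$ and*
$$M\triangleq\frac{1-A}{\gamma}\,\mathrm{Id}-(1-B)\nabla^2f(x^*).$$
*Then $M\succ0$. In case (b) of Theorem 4 there is $\kappa\in\mathcal K(p,M)$ such that*
$$\|x_k-x^*\|_M\sim\big(p(p-2)\kappa k\big)^{-\frac1{p-2}},\qquad \Phi(x_k)-\Phi(x^*)\sim\kappa\big(p(p-2)\kappa k\big)^{-\frac p{p-2}}.\tag{14}$$

*Proof.* Let $H=\nabla^2f(x^*)$, so that $\|H\|\le L$. Since $A^2\le s\sum_i a_i^2$ and $B^2\le s\sum_i b_i^2$, the condition $\delta>0$ gives
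$$1-\gamma L>\mu+\frac{A^2}\mu+\gamma\Big(\nu+\frac{L^2B^2}\nu\Big)\ge2|A|+2\gamma L|B|.\tag{15}$$
Thus $\gamma M\succeq(1-|A|-\gamma L-\gamma L|B|)\,\mathrm{Id}\succ0$.

**Step 1: rescaling.** For an integer $N$ let $\varepsilon=N^{-1/(p-2)}$, so that $N\varepsilon^{p-2}=1$. For $t>0$ and $k=\lfloor Nt\rfloor$ put
$$X_N(t)=\frac{x_k}\varepsilon,\qquad e_N(t)=\frac{E_k}{\varepsilon^p},\qquad V_N(t)=\frac{v_k}{\varepsilon^{p-1}},\qquad \sigma_N(t)=\frac{S_k}{\varepsilon^{p-1}}.$$
Let $J=[t_1,t_2]\subset(0,\infty)$ and let $N$ be large. By Theorem 4, $X_N$ and $e_N$ are bounded on $J$, and $e_N$ is nonincreasing there. By (5), $\|V_N\|\le C\sigma_N$ and
$$\int_J\sigma_N^2\,dt\le\varepsilon^{-p}\sum_{k\ge\lfloor Nt_1\rfloor}S_k^2\le\frac{e_N(t_1)}\eta\le C.\tag{16}$$
Moreover, $S_k/\varepsilon=O(\varepsilon^{p/2-1})\to0$ uniformly on $J$. The piecewise linear interpolant of $X_N$ has speed at most $\sigma_N$, so it is bounded in the Sobolev space $W^{1,2}(J)$.

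Apply the Arzelà–Ascoli theorem, Helly's selection theorem and weak compactness. Every sequence $N\to\infty$ has a subsequence along which, on $(0,\infty)$:

- $X_N\to X$ locally uniformly, with $X$ locally absolutely continuous;
- $e_N\to e$ at every point, with $e$ nonincreasing;
- $V_N\to V$ weakly in $L^2_{\rm loc}$.

We call $(X,e,V)$ a *limit profile*. By Theorem 4, for all $t>0$,
$$e(t)>0,\qquad \|X(t)\|\ge ct^{-1/(p-2)}.\tag{17}$$

**Step 2: $V=-M\dot X$ almost everywhere.** By (4), the convergence of the parameters and the continuity of $\nabla^2f$,
$$v_{k+1}=-\frac1\gamma\Big(d_{k+1}-\sum_ia_id_{k-i}\Big)+H\Big(d_{k+1}-\sum_ib_id_{k-i}\Big)+o(S_k).$$
Divide by $\varepsilon$ and sum over $Nt_1\le k<Nt_2$. The left side is $\int_JV_N\,dt+o(1)$. For each fixed shift $i$, the sum of $d_{k-i}/\varepsilon$ telescopes and tends to $X(t_2)-X(t_1)$. The remainder tends to zero, because $\sum S_k/\varepsilon=\int_J\sigma_N\,dt+o(1)$ is bounded. Hence $\int_JV\,dt=-M(X(t_2)-X(t_1))$ for every $J$.

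**Step 3: $z(t)\triangleq(X(t),e(t))\in Z$ and $V(t)\in\mathcal V(z(t))$ almost everywhere.** Put $\tilde e_N(t)=\Phi(x_k)/\varepsilon^p$. Then
$$(X_N,\tilde e_N,V_N)(t)\in\Gamma_\varepsilon,\qquad 0\le e_N-\tilde e_N\le\omega_0\sigma_N^2/N.$$
Fix $t$. Along any subsequence on which $\sigma_N(t)$ is bounded, $V_N(t)$ is bounded, and each of its cluster points $V'$ satisfies $(z(t),V')\in\Gamma_0$. By (16) and Fatou's lemma, such a subsequence exists for almost every $t$. With (17), this gives $z(t)\in Z$ almost everywhere.

Let $D_N(t)=\operatorname{dist}(V_N(t),\mathcal V(z(t)))$, which is measurable because $\mathcal V$ is semialgebraic. The preceding paragraph shows that $D_N\mathbf 1_{\{\sigma_N\le\Lambda\}}\to0$ almost everywhere, for each $\Lambda$. By (16), the set $J\cap\{\sigma_N>\Lambda\}$ has measure at most $C/\Lambda^2$. Thus $D_N\to0$ in measure on $J$, and almost everywhere along a further subsequence.

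By Mazur's lemma, suitable convex combinations of the tails of this subsequence of $V_N$ converge to $V$ almost everywhere on $J$. The distance to an affine subspace is a convex function, so $V(t)\in\mathcal V(z(t))$ almost everywhere.

**Step 4: a monotone ratio.** For almost every $t$, the curve $z$ is differentiable at $t$, lies in a piece $\Sigma$, and $t$ is not an isolated point of $z^{-1}(\Sigma)$. The last condition discards only countably many $t$. At such a point $\dot z(t)\in T_{z(t)}\Sigma$. Write $R=\|X\|_M$. Then (13) and Steps 2 and 3 give
$$R\dot R=-pe,\qquad \dot e=-\|\dot X\|_M^2\qquad\text{a.e.}\tag{18}$$
Consequently $F(t)\triangleq e(t)/R(t)^p$ satisfies
$$\dot F=-R^{-p}\big(\|\dot X\|_M^2-\dot R^2\big)\le0\qquad\text{a.e.}\tag{19}$$
We have not shown that $e$ is absolutely continuous. It is nonincreasing, however, so $\log e(t_2)-\log e(t_1)\le\int_{t_1}^{t_2}\dot e/e\,dt$ for all $t_1<t_2$. Since $\log R$ is locally absolutely continuous, (19) implies that *$F$ is nonincreasing*.

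Suppose $F$ is constant on an interval. Equality in (19) forces $\dot X=(\dot R/R)X$ almost everywhere on it, and so $V=peMX/R^2$. The differential of $F(X,e)$ at $z(t)$ is then
$$(\xi,\zeta)\mapsto R^{-p}(\zeta-\langle V,\xi\rangle),$$
which vanishes on $T_{z(t)}\Sigma$ by (13). Thus *a value that $F$ keeps on an interval belongs to $\mathcal K(p,M)$*.

**Step 5: the discrete ratio converges.** We use an upcrossing argument of a kind familiar from stochastic approximation; compare [18]. The numbers $F_k\triangleq E_k/\|x_k\|_M^p$ eventually lie between two positive constants. For $N\le k\le2N$, the Cauchy–Schwarz inequality, (5) and Theorem 4 give
$$\|x_k-x_N\|\le\sqrt{(k-N)E_N/\eta}\le C\|x_N\|\sqrt{(k-N)/N}.$$
Since $E_k\le E_N$ and $\|x_k\|\asymp\|x_N\|$ in this range,
$$F_k\le F_N+C\sqrt{(k-N)/N}.\tag{20}$$

Suppose $F_k$ does not converge. As $\mathcal K(p,M)$ is finite, we can choose
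$$\liminf F_k<\kappa_1<\kappa_2<\limsup F_k,\qquad\kappa_1\notin\mathcal K(p,M).$$
There are arbitrarily large pairs $N<N'$ such that $F_N\le\kappa_1$, $F_{N'}\ge\kappa_2$, and $F_k>\kappa_1$ for $N<k\le N'$. By (20), $N'\ge(1+c)N$ for a fixed $c>0$.

A limit profile along these $N$ has $F(1)\le\kappa_1$ and $F(t)\ge\kappa_1$ for $1<t<1+c$. By Step 4, $F\equiv\kappa_1$ on this interval, and so $\kappa_1\in\mathcal K(p,M)$. This is a contradiction. Hence $F_k$ converges to some $\kappa>0$.

**Step 6: conclusion.** Every limit profile now has $F\equiv\kappa$, so $\kappa\in\mathcal K(p,M)$. By (18),
$$\frac{d}{dt}R^{2-p}=p(p-2)\kappa\qquad\text{a.e.}$$
By (17), $R(t)^{2-p}\to0$ as $t\to0$. Therefore $R(1)^{2-p}=p(p-2)\kappa$ for every limit profile, which proves the first relation in (14).

Since $E_k\sim\kappa\|x_k\|_M^p$, we also have $E_{k+1}/E_k\to1$. By (5), $S_k^2=o(E_k)$, and so $\Phi(x_k)\sim E_k$. This proves the second relation. ∎

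In two common settings the Hessian drops out.

**Corollary 7.** *Under the hypotheses of Theorem 6, suppose that $g=0$, or that $f$ and $g$ are both convex. Let $h\triangleq\gamma/(1-A)$. In case (b) of Theorem 4 there is $\kappa_0\in\mathcal K(p,\mathrm{Id})$ such that*
$$\|x_k-x^*\|\sim\big(p(p-2)\kappa_0hk\big)^{-\frac1{p-2}},\qquad \Phi(x_k)-\Phi(x^*)\sim\kappa_0\|x_k-x^*\|^p.$$

*Proof.* In both settings, criticality of $0$ gives $|f(x)-f(0)-\langle\nabla f(0),x\rangle|\le|\Phi(x)|$. Rescaling and using $p>2$ shows that $\langle HX,X\rangle=0$ for all $(X,e)\in Z$. Hence $\|X\|_M^2=\|X\|^2/h$ on $Z$, and $\mathcal K(p,M)=h^{p/2}\mathcal K(p,\mathrm{Id})$.

By Step 3 above and continuity, $\langle HX(1),X(1)\rangle=0$ for every limit profile. Thus $\|x_k\|_M^2\sim\|x_k\|^2/h$. Now substitute $\kappa=h^{p/2}\kappa_0$ in (14). ∎

The finite list of pairs $(p,\kappa_0)$ depends only on the problem and on $x^*$. For a given pair and stepsize, inertia rescales the iteration count by exactly $1/(1-A)$. The memory length and the $b_i$ have no further effect on the leading term. By (15) we have $h<1/L$, so forward–backward splitting with the admissible stepsize $h$ obeys the same list of asymptotic laws. Two runs need not select the same pair from the list.

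## 6. KL Exponent and Characteristic Exponents

We next show that (2) is attained at every isolated global minimizer for which $1/2$ is not a KL exponent. The relation between growth order and KL exponent at such points is known [19, 20]. The new assertion concerns the runs.

**Theorem 8.** *Let Assumption 1 hold, and let $x^*$ be an isolated global minimizer at which $1/2$ is not a KL exponent. Suppose that $\delta>0$ holds with $\inf$ and $\sup$ in place of $\liminf$ and $\limsup$. Then $x^*$ has a largest KL exponent $\theta$, and $\max\mathcal P=1/\theta$. There are starting points arbitrarily close to $x^*$ from which every run converges to $x^*$ and satisfies Theorem 4(b) with $p=1/\theta$.*

*Proof.* Let $m(t)=\min_{\|x\|=t}\Phi(x)$, which is positive for small $t>0$. Suppose $m(t)\ge ct^q$ for some $q\ge2$. Then Lemma 1(ii) gives $\|v\|\ge c\Phi(x)^{1-1/q}$ for Fréchet subgradients, and by taking limits for all subgradients. So $1/q$ is a KL exponent. The hypothesis excludes $q=2$. Hence $m(t)\asymp t^q$ for a rational $q>2$, and $1/q$ is a KL exponent.

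Choose $x_0$ attaining $m(t)$, with $t$ small, and define $E_k$ using $\inf$ and $\sup$. The decrease in (5) then holds from $k=0$, and the other two estimates hold from $k=1$. Thus
$$0\le\Phi(x_k)\le E_k\le m(t),\qquad \Delta_{k+1}\le\sqrt{m(t)/\eta}=o(t).$$
By induction, the local bound $\Phi(x)\ge c\|x\|^q$ keeps all iterates in a ball of radius $Ct$. By Theorem 2 they converge to a critical point in this ball with value at most $m(t)$. The KL inequality forces this value to be $0$, so the limit is $x^*$.

Implication (10) used only (5), $E_k>0$, $E_{k+1}\ge0$, and the smallness of $\rho_k$, $\rho_{k+1}$ and $E_k$. Its constants do not depend on the starting point, so for small $t$ it applies from $k=1$.

Let $q'$ be the largest element of $\{2\}\cup\mathcal P$ that is smaller than $q$. Since $\rho_1\ge t/2$ and $E_1\le Ct^q$, we have $E_1<\lambda\rho_1^{q'}$. The inequality $E_k<\lambda\rho_k^{q'}$ implies $x_k\ne0$, and hence $E_k>0$. By (10) it therefore persists for all $k\ge1$.

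By (11), the surviving type satisfies $p>q'$, and so $p\ge q$. Lemma 1(i) now gives $p=q=\max\mathcal P$, and shows that no KL exponent exceeds $1/q$. ∎

## 7. Examples

### 7.1 A one-dimensional power

Let $p>2$ be rational, and split $\Phi(x)=|x|^p$ as $f(x)=-\frac L2x^2$ and $g(x)=|x|^p+\frac L2x^2$. Then $\mathcal P=\{p\}$, and $\kappa=M^{-p/2}$ in Theorem 6. Every sublinear run with convergent parameters satisfies
$$|x_k|\sim\Big(\frac{p(p-2)k}{M}\Big)^{-\frac1{p-2}},\qquad M=\frac{1-A}\gamma+(1-B)L.$$
So for a nonconvex splitting the $b_i$ can affect the leading term.

With no inertia and $x_0>0$, the recursion is $(1/\gamma_k+L)(x_{k+1}-x_k)=-px_{k+1}^{p-1}$. It gives
$$x_k^{2-p}\sim p(p-2)\sum_{j<k}\frac{\gamma_j}{1+\gamma_jL}.$$
If the averages of the summands do not converge, neither does $k^{1/(p-2)}x_k$. Thus, for general parameters, $\asymp$ in Theorem 4 cannot be replaced by an asymptotic equivalence.

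### 7.2 A polynomial for which the KL rate is never attained

For an even integer $m\ge4$, let
$$\Phi(u,w)=\tfrac14w^4-\tfrac23u^mw^3+\tfrac12\big(u^{2m}+u^{3m-2}\big)w^2.$$
The origin is a global minimizer. Near it,
$$\Phi\asymp w^2(w^2+u^{2m}),\qquad \partial_w\Phi=w\big((w-u^m)^2+u^{3m-2}\big).$$
On the curve $w=u^m$ we have $\Phi\asymp u^{4m}$ and $\|\nabla\Phi\|\asymp u^{4m-2}$. Hence every KL exponent satisfies $\theta\le1/(2m)$.

A characteristic arc must satisfy
$$t\big((w-u^m)^2+u^{3m-2}\big)=O\big(|w|(w^2+u^{2m})\big).$$
If $w\sim u^m$, this gives $|u|^{3m-1}=O(|u|^{3m})$, which is false. Otherwise $(w-u^m)^2\asymp w^2+u^{2m}$, so $|w|\asymp t$ and $\Phi\asymp t^4$. The $w$-axis is such an arc, and so $\mathcal P=\{4\}$. For runs converging to the origin, the guarantees compare as follows.

| | Best bound from (2) | Theorem 4 |
|---|---|---|
| Objective error | $O(k^{-m/(m-1)})$ | $O(k^{-2})$ |
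| Distance to the limit | $O(k^{-1/(2m-2)})$ | $O(k^{-1/2})$ |

### 7.3 Linear convergence with an arbitrarily small KL exponent

For an integer $m\ge2$, let $\Phi(u,w)=u^{2m}|w|$ if $|w|\le u^2$, and $\Phi=+\infty$ otherwise. The curve $w=u^2/2$ shows that $\theta\le1/(m+1)$ at the origin. So (2) gives at best $O(k^{-(m+1)/(m-1)})$ for the objective.

At a point $x=(u,w)$ with $0<\Phi(x)<\infty$, decreasing $|w|$ is feasible. Hence every $v\in\hat\partial\Phi(x)$ has $\|v\|\ge u^{2m}$, and $\|x\|\|v\|/\Phi(x)\ge1/|u|$. There are therefore no characteristic arcs. By Theorem 4, every run converging to the origin converges linearly.
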